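# Proper Agnostic Learning under Sub-Gaussian Marginals via Denoising Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proper agnostic learning asks for a classifier from a given class whose error is within $\varepsilon$ of the best in that class, with no assumption on the labels. For halfspaces, improper learners need only concentration and anti-concentration of the marginal, whereas existing proper learners use the independence structure of the Gaussian law. In this work, we show that sub-Gaussian tails can replace this structure. For every fixed accuracy, we give a polynomial-time proper agnostic learner for halfspaces, and for Boolean functions of a fixed number of halfspaces, under every unknown sub-Gaussian marginal whose one-dimensional projections have bounded densities. The learner regresses weighted data on heavily corrupted copies of the data, and uses the Jacobians of the fitted functions to drive a random walk on covariance matrices. The same method maximizes arbitrary weighted directional moments of a sub-Gaussian vector to any fixed additive accuracy. Finally, we show that sub-exponential tails do not suffice: under the randomized exponential time hypothesis, proper learning then needs superpolynomial time, although improper learning remains polynomial.

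## 1 Introduction

Fitting the most accurate halfspace to arbitrarily labeled data is a basic task in machine learning. It is intractable without distributional assumptions (Guruswami and Raghavendra, 2009), and a long line of work therefore restricts the marginal law of the covariates. The resulting algorithms are either improper, meaning that they may return any classifier, or proper, meaning that they must return a halfspace.

Improper learning is possible under weak assumptions. Polynomial regression (Kalai et al., 2008) attains error $\mathrm{opt}+\varepsilon$ in polynomial time for fixed $\varepsilon$, and its analysis involves only low-dimensional projections of the marginal. It therefore extends to functions of several halfspaces and to general light-tailed laws, under anti-concentration or smoothing (Klivans and Meka, 2013; Chandrasekaran et al., 2024). Its output, however, is a high-degree polynomial threshold function. Such a function may be much more accurate than every halfspace, so it reveals neither a good normal vector nor the value of $\mathrm{opt}$.

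Proper learners fall into two groups. The first group loses a constant factor in the error and covers log-concave marginals (Awasthi et al., 2017; Zheng, 2026). The second attains $\mathrm{opt}+\varepsilon$ under Gaussian marginals. Diakonikolas et al. (2021) gave the first such algorithm, and Tikhonov and Vasilyan (2026) accelerated it and extended it to functions of halfspaces. Both works search a subspace of bounded dimension and discard its complement by Gaussian independence. Diakonikolas et al. (2021, Section 1.2) ask for a methodology that makes agnostic learning proper under broad distributional assumptions. For general sub-Gaussian marginals, we know of no proper learner with error $\mathrm{opt}+\varepsilon$ that improves on exhaustive search.

We settle whether polynomial time is possible for the two standard tail classes. It is possible for sub-Gaussian marginals and, under a standard hypothesis, impossible for sub-exponential ones. The positive result rests on one property of sub-Gaussian vectors: a channel that carries little information about such a vector cannot denoise it.

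### 1.1 Contributions

We prove three results.

(i) We give a polynomial-time additive approximation scheme for maximizing $\sum_{j\le p}\mathbb E[b_j(w^\top X)^j]$ over unit vectors $w$, where $X$ is any sub-Gaussian vector and the $b_j$ are any bounded weights (Theorem 5.3).

(ii) We obtain a proper agnostic learner for any Boolean function of $k$ halfspaces under sub-Gaussian marginals. It runs in polynomial time for fixed $k$ and $\varepsilon$ (Theorem 5.4). It assumes no log-concavity, isoperimetry, isotropy or independence.

(iii) We rule out such a learner for sub-exponential marginals under the randomized exponential time hypothesis, already for one halfspace and constant $\varepsilon$ (Theorem 5.6).

### 1.2 Organization

Section 2 recalls two standard tools. Section 3 introduces moment maximization and Gaussian surrogates. Section 4 constructs the algorithm, and Section 5 states its guarantees and the lower bound. Section 6 concludes. The proofs are in the appendices.

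**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. For complex $z$, $z^\top$ is the transpose and $z^*$ is the conjugate transpose. For a real symmetric matrix or a scalar $A$, $[A]_\kappa$ is obtained by clipping the eigenvalues to $[-\kappa,\kappa]$. The letter $C$ denotes absolute constants. Throughout, $d\ge2$ is the dimension, $p\ge2$ is a degree, and $a\lesssim b$ means $a\le p^{Cp}b$. Upper bounds on running time count real arithmetic operations, with eigendecomposition and Gaussian sampling as polynomial-time primitives.

## 2 Preliminaries

### 2.1 Sub-Gaussian vectors and posterior means

A random vector $X$, not necessarily centered, is *$K$-sub-Gaussian* if $\mathbb E\exp\{(u^\top X)^2/K^2\}\le2$ for every unit vector $u$. Suppose $K=1$, and let $c$ be a random variable with $|c|\le1$. Then $\mathbb E(u^\top X)^2\le1$. Moreover, for complex vectors $a,a'$, for $q\ge1$ and for $j\le p$,

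$$
\|a^\top X\|_q\le C\sqrt q\,|a|,\qquad
\big|\mathbb E[c(a^\top X)^j]-\mathbb E[c(a'^\top X)^j]\big|\lesssim(1+|a|+|a'|)^p|a-a'|. \tag{2.1}
$$

The second bound follows from the first by Hölder's inequality. The next lemma is a vector form of the information bound of Russo and Zou (2016).

**Lemma 2.1 (Posterior means).** *Let $X$ be $1$-sub-Gaussian and $|c|\le1$. For every random element $\widetilde X$,*

$$
\mathbb E\,\big|\mathbb E[cX\mid\widetilde X]\big|^2\le I(X;\widetilde X)+\log2 .
$$

### 2.2 Matrix multiplicative weights

For a symmetric matrix $H$ and a unit vector $w$, put

$$
\rho_H=\frac{e^H}{\operatorname{tr}e^H},\qquad \mathcal P_w(H)=\log\operatorname{tr}e^H-w^\top Hw .
$$

The following potential argument is due to Tsuda et al. (2005) and Arora and Kale (2007). We use it as in the online learning of quantum states (Aaronson et al., 2018).

**Lemma 2.2.** *We have $\mathcal P_w\ge0$ and $\mathcal P_w(0)=\log d$. For symmetric $A$ with $\|A\|\le1$ and $0<\alpha\le1$,*

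$$
\mathcal P_w(H+\alpha A)\le\mathcal P_w(H)-\alpha\{w^\top Aw-\operatorname{tr}(A\rho_H)\}+\alpha^2 .
$$

Both lemmas are proved in Appendix A.

## 3 Moment Maximization and Gaussian Surrogates

### 3.1 Problem setup

We observe independent copies of $(X,b_1,\dots,b_p)$, where $X\in\mathbb R^d$ is $1$-sub-Gaussian and $|b_j|\le1$. The joint law is otherwise arbitrary and unknown. The goal is to maximize

$$
F(w)=\sum_{j=1}^p\mathbb E[b_j(w^\top X)^j]\qquad\text{over }|w|=1. \tag{3.1}
$$

**Example 1 (Projection pursuit).** Taking $b_4=1$ and all other weights zero asks for the direction of largest fourth moment, that is, for the $2\to4$ norm of the law of $X$.

**Example 2 (Proper learning).** If $Y\in\{\pm1\}$ is a label and $P$ is a polynomial that approximates a threshold function, then $\mathbb E[YP(w^\top X)]$ has the form (3.1), up to scaling and an additive constant.

### 3.2 Limitations of dimension reduction

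Under a Gaussian marginal, every direction orthogonal to some subspace of bounded dimension is nearly independent of the label. This fails for sub-Gaussian laws. Let $Y$ be a uniform sign. Given $Y$, let $X$ be centered Gaussian with covariance $\operatorname{diag}(2I_{d/2},I_{d/2})$ if $Y=1$ and $\operatorname{diag}(I_{d/2},2I_{d/2})$ if $Y=-1$. Then every direction in either coordinate half carries a constant amount of information about $Y$.

We therefore do not discard the high-dimensional part of the optimal vector. We replace it by a Gaussian vector with a learned covariance.

### 3.3 Gaussian surrogates

Let $v,r\in\mathbb R^d$. Let $g,g'\sim\mathcal N(0,\Sigma)$ be independent of each other and of the data, and set $\omega=r+\mathrm ig$. The law of $g'+\mathrm ig$ is invariant under multiplication by unit complex numbers. Since $F$ is a polynomial, it follows that $F(v+r)=\mathbb EF(v+g'+\omega)$. The binomial theorem then gives

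$$
F(v+r)-\mathbb EF(v+g)=\sum_{j=1}^p\mathbb E[a_j(\omega^\top X)^j],\qquad
a_j=\sum_{m=j}^p\binom mj b_m\{(v+g')^\top X\}^{m-j}. \tag{3.2}
$$

The pairs $(X,a_j)$ can be sampled without knowing $r$. Moreover, $\mathbb E[\omega^\top A\omega]=r^\top Ar-\operatorname{tr}(A\Sigma)$. If the right side of (3.2) is controlled by bounded quadratic forms in $\omega$, then a poor surrogate always exposes a matrix to which Lemma 2.2 applies. The next section constructs these forms.

## 4 Quadratic Tests from Denoising Jacobians

Fix a noise level $\sigma\ge2$ and put

$$
\eta=\sigma^{-2p-2},\qquad\delta=\eta^{24},\qquad\varrho=d^{-3}\sigma^{-2}.
$$

In Sections 4.1 and 4.2, $X$ is a $1$-sub-Gaussian vector in a space of dimension at most $d$, and $|c|\le1$. The matrix $\Sigma$ is positive definite on this space, with $\operatorname{tr}\Sigma\le1$ and $\|\Sigma\|\le\delta$.

### 4.1 Multiscale denoising regression

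Let $\Pi_s$ project onto the eigenvectors of $\Sigma$ with eigenvalues in $(4^{-s-1},4^{-s}]$, and let $n_s$ be its rank. The *scales* are the indices $s$ with $n_s>0$, and sums over $s$ or $t$ range over scales. Write $\Pi_{<s}=\sum_{t<s}\Pi_t$ and $\Pi_{\le s}=\Pi_{<s}+\Pi_s$, and define

$$
\Lambda=\sum_s4^{-s}\Pi_s,\qquad D_s=\sum_{t\le s}4^{t-s}\Pi_t,\qquad m_s=\sum_{t\le s}2^{-s-t}n_t .
$$

Then $\Sigma\preceq\Lambda\preceq4\Sigma$, and summing geometric series gives

$$
\Pi_s\preceq D_s\preceq I,\qquad\sum_sD_s\preceq\tfrac43I,\qquad\operatorname{tr}(D_s\Sigma)\le m_s,\qquad\sum_sm_s\le2\operatorname{tr}\Lambda\le8. \tag{4.1}
$$

Fix an order $j$ with $2\le j\le p$. At each scale, form $j-1$ corrupted copies of the data,

$$
\widetilde X_{s,l}=\Pi_{\le s}X+Z_{s,l},\qquad Z_{s,l}\sim\mathcal N(0,\sigma^2D_s),\qquad1\le l\le j-1,
$$

where all noises are independent of each other and of $(X,c)$. Let $\varphi_s=\widetilde X_{s,1}\otimes\dots\otimes\widetilde X_{s,j-1}$, and solve the ridge regression

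$$
\Theta_s=\operatorname*{arg\,min}_\Theta\big\{\mathbb E|cX-\Theta\varphi_s|^2+\varrho\|\Theta\|_F^2\big\},\qquad U_s=\Theta_s\varphi_s. \tag{4.2}
$$

Let $J_{s,l}$ be the Jacobian of $U_s$ with respect to the $l$-th copy. By multilinearity, $U_s=J_{s,l}\widetilde X_{s,l}$, and $J_{s,l}$ depends only on the other copies.

**Proposition 4.1 (Energy bounds).** *For all $s$ and $l$,*

$$
\sigma^2\,\mathbb E\|J_{s,l}D_s^{1/2}\|_F^2\le\mathbb E|U_s|^2,\qquad
\big\|\mathbb E[(cX-U_s)\varphi_s^\top]\big\|_F\le\frac1{d\sigma}.
$$

*Moreover, $\sum_s4^{-s}\,\mathbb E|U_s|^2\lesssim1/\sigma$.*

The proof is in Appendix B. The last bound is the only place where we use more than finitely many moments of $X$. The corrupted copies give unbiased estimates of products of linear forms in $X$, yet they carry little information. This tension resembles the argument of Katz and Trevisan (2000) for locally decodable codes.

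### 4.2 Construction of the tests

Let $\tau$ be uniform on $[0,1]$ and independent of everything else, and put $Q_s=\Pi_{<s}+\tau\Pi_s$. Set $Q_{s,l}=Q_s$ for $l\le j-2$ and $Q_{s,j-1}=\Pi_s$. Define

$$
B_{s,l}=\sigma^2(I-Q_s)J_{s,l}D_sQ_{s,l},\qquad A_{s,l}=\tfrac12(B_{s,l}+B_{s,l}^\top).
$$

The number of scales may grow with $d$, so we group them. Call $s$ *heavy* if $m_s>\eta$. Scan the scales in increasing order and collect the non-heavy ones into groups of consecutive scales. A group is closed when its total $m_s$ exceeds $\eta$ or a heavy scale is met. By (4.1), there are at most $25/\eta$ heavy scales and groups in all, and each group $G$ satisfies $\sum_{s\in G}m_s\le2\eta$. Put

$$
D_G=\sum_{s\in G}D_s,\qquad A_G=\sum_{s\in G}A_{s,j-1}.
$$

Let $\mathcal A$ consist of the random matrices $A_G$ and the $A_{s,l}$ with $s$ heavy. These matrices are unbounded, so we also introduce the deterministic matrices

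$$
M=\sum_s\mathbb E[(I-Q_s)U_sU_s^\top(I-Q_s)]+\sigma^{-2}\sum_{A\in\mathcal A}\mathbb E[A^2],\qquad R=(I+\eta M)^{-1}.
$$

**Definition 1 (Tests).** For $j\ge2$, the list $\mathcal T_j(X,c,\Sigma)$ consists of

$$
(I-R)^2,\qquad\eta RMR,\qquad\tfrac12D_G\ \text{ for each group }G,\qquad\eta^4R[A]_{\eta^{-4}}R\ \text{ for each }A\in\mathcal A .
$$

The list $\mathcal T_1(X,c,\Sigma)$ consists of the single matrix $\mathbb E[cX]\,\mathbb E[cX]^\top$.

Each test is a symmetric matrix of norm at most one, possibly random. Each list has at most $Cp/\eta$ members.

**Proposition 4.2 (Quadratic forms control all moments).** *Let $1\le j\le p$. Let $\omega$ be a deterministic complex vector with $|\omega|\le2$ such that*

$$
\mathbb E|\omega^\top T\omega|^2+\mathbb E|\omega^*T\omega-2\operatorname{tr}(T\Sigma)|^2\le\eta^{12} \tag{4.3}
$$

*for every $T\in\mathcal T_j(X,c,\Sigma)$. Then $|\mathbb E[c(\omega^\top X)^j]|\lesssim\sigma^{-1/2}$.*

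The proof is in Appendix B. Neither the tolerance nor the conclusion depends on $d$. The proposition is related to the conditional central limit theorems of Sudakov (1978) and Diaconis and Freedman (1984). Those results concern projections along a uniform or Gaussian direction, whereas here the direction $X$ has an arbitrary sub-Gaussian law.

### 4.3 The complete procedure

Return to problem (3.1). Given $H$, let $V$ be spanned by the eigenvectors of $\rho_H$ with eigenvalues above $\delta$, so that $\dim V\le1/\delta$. Let $\Sigma$ be the restriction of $\rho_H$ to $V^\perp$.

For $v\in V$ with $|v|\le1$, take $a_j$ from (3.2) and set $c_j=[\sigma^{-1/4}a_j]_1$. Let $\mathcal T(H,v)$ consist of the projection $\Pi_{V^\perp}$ and the members of the lists $\mathcal T_j(\Pi_{V^\perp}X,c_j,\Sigma)$, $1\le j\le p$, extended by zero on $V$. It has at most $Cp^2/\eta$ members.

> **Algorithm 1: Moment maximization via denoising Jacobians**
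>
> Repeat the following $\lceil d^{C/\delta^3}\rceil$ times. Set $H=0$ and perform $\lfloor16\delta^{-1}\log d\rfloor+1$ rounds, each with three steps.
>
> 1. Compute $V$ and $\Sigma$ from $\rho_H$. Draw $v$ uniformly from the unit ball of $V$.
> 2. Draw $g\sim\mathcal N(0,\Sigma)$ and store the candidate $(v+g)/|v+g|$.
> 3. Choose $T\in\mathcal T(H,v)$ uniformly and draw its empirical version $\widehat T$ from Lemma 5.2. Set $H\leftarrow H\pm\frac{\sqrt\delta}{4}\widehat T$ with a uniform sign.
>
> Return the candidate with the largest empirical value of $F$ on a fresh sample.

## 5 Complexity Analysis

### 5.1 Error bounds for moment maximization

We first show that the surrogate is accurate unless some test separates it from the target.

**Lemma 5.1 (Accuracy of the surrogate).** *Let $|w|=1$, and let $v$ be in the unit ball of $V$ with $|v-\Pi_Vw|\le\delta$. Suppose that*

$$
\mathbb E\{w^\top Tw-\operatorname{tr}(T\rho_H)\}^2\le\delta\qquad\text{for all }T\in\mathcal T(H,v). \tag{5.1}
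$$

*Then $\big|F(w)-\mathbb EF\big((v+g)/|v+g|\big)\big|\lesssim\sigma^{-1/4}$.*

The tests are defined through population quantities, but they can be simulated from samples.

**Lemma 5.2 (Empirical tests).** *For each $T\in\mathcal T(H,v)$, one can generate a symmetric matrix $\widehat T$ with $\|\widehat T\|\le1$ using $(d/\delta)^{O(p)}$ samples and operations. It can be coupled with $T$ so that $\Pr(\|\widehat T-T\|>\sqrt\delta/5)\le\delta/16$.*

**Theorem 5.3 (Moment maximization).** *Let $0<\varepsilon<1/2$ and $\sigma=p^{Cp}\varepsilon^{-4}$, with $C$ sufficiently large. With probability at least $0.95$, Algorithm 1 returns a unit vector $\hat w$ with*

$$
F(\hat w)\ge\max_{|w|=1}F(w)-\varepsilon .
$$

*Its running time and sample size are at most $d^{(p/\varepsilon)^{O(p^2)}}$.*

These three statements are proved in Appendix C. The time is polynomial because $O(\log d)$ favorable rounds suffice, and each round is favorable with a probability that does not depend on $d$.

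### 5.2 Error bounds for proper learning

Fix a gate $f:\{\pm1\}^k\to\{\pm1\}$. Let $\mathcal H_f$ be the class of functions

$$
h(x)=f\big(\operatorname{sign}(w_1^\top x-\theta_1),\dots,\operatorname{sign}(w_k^\top x-\theta_k)\big),\qquad|w_a|=1,\quad\theta_a\in[-\infty,\infty].
$$

Halfspaces and intersections of $k$ halfspaces are special cases. For a random pair $(X,Y)\in\mathbb R^d\times\{\pm1\}$, put

$$
\operatorname{err}(h)=\Pr(h(X)\ne Y),\qquad\mathrm{opt}=\inf_{h\in\mathcal H_f}\operatorname{err}(h),\qquad
\beta_\gamma(h)=\Pr\Big(\min_a|w_a^\top X-\theta_a|\le\gamma\Big).
$$

**Assumption 1 (Tails).** $X$ is $K$-sub-Gaussian.

**Assumption 2 (Anti-concentration).** For every unit vector $u$, the variable $u^\top X$ has a density bounded by $L$.

**Theorem 5.4 (Proper agnostic learning).** *Suppose Assumption 1 holds, and let $0<\varepsilon<1/2$ and $0<\gamma\le K$. There is an algorithm with running time and sample size $d^{\exp\{\operatorname{poly}(k,K/\gamma,1/\varepsilon)\}}$ that returns $\hat h\in\mathcal H_f$ such that, with probability at least $0.9$,*

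$$
\operatorname{err}(\hat h)\le\inf_{h\in\mathcal H_f}\{\operatorname{err}(h)+\beta_\gamma(h)\}+\varepsilon .
$$

*If Assumption 2 also holds, then error $\mathrm{opt}+\varepsilon$ is attained in time $d^{\exp\{\operatorname{poly}(k,KL,1/\varepsilon)\}}$.*

The proof is in Appendix D. The first bound also covers discrete marginals. It is not a large-margin result in the usual sense, since $\gamma$ is constant while $|X|$ may be of order $\sqrt d$. An unknown gate can be handled by enumeration within the same time bound.

**Remark 5.5 (Relation to earlier results).** Under Gaussian marginals, the learners of Diakonikolas et al. (2021) and Tikhonov and Vasilyan (2026) have much better exponents. Theorem 5.4 gives polynomial time on a far larger class. For instance, it covers mixtures of arbitrarily many Gaussians with bounded means and covariances between $I$ and $CI$, and the sum of a standard Gaussian and any independent sub-Gaussian vector.

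Diakonikolas et al. (2025) show that sum-of-squares proofs certify the bound $(CK\sqrt j)^j$ on the even directional moments of a sub-Gaussian law. Theorem 5.3 approximates the actual maximum to any fixed accuracy, finds a near-maximizer and allows signed weights. Entropy potentials also underlie the quasi-polynomial algorithms of Brandão and Harrow (2013) for polynomials that are given in terms of bounded quadratic forms. Here no such representation is given, and Proposition 4.2 supplies the quadratic forms.

### 5.3 Hardness under sub-exponential tails

The randomized exponential time hypothesis asserts that 3-SAT instances of size $n$ have no bounded-error algorithm running in time $2^{o(n)}$. In the next theorem, learners are randomized Turing machines that may read their examples to any precision.

**Theorem 5.6 (Lower bound).** *Assume the randomized exponential time hypothesis. There are absolute constants $\varepsilon_0,C>0$ such that, for every $\nu\in(0,1)$, no algorithm running in time $\exp(\log^{2-\nu}d)$ properly learns halfspaces to error $\mathrm{opt}+\varepsilon_0$ with probability $0.9$ under all centered marginals with the following properties:*

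(i) *$X$ is the sum of a standard Gaussian vector and an independent vector, so that Assumption 2 holds with $L=1$;*

(ii) *$I\preceq\operatorname{Cov}(X)\preceq2I$;*

(iii) *$\mathbb E\exp(|u^\top X|/C)\le2$ for every unit vector $u$.*

The proof, in Appendix E, is a reduction from the best separable state problem (Harrow and Montanaro, 2013), which Barak et al. (2012) used to prove hardness of the $2\to4$ norm. Gaussian-smoothed sub-exponential marginals admit polynomial-time improper learners for every fixed $\varepsilon$ (Klivans and Meka, 2013). The theorem therefore separates proper from improper learning on this class.

## 6 Conclusions

We have shown that sub-Gaussian tails and anti-concentration suffice for proper agnostic learning of functions of halfspaces in polynomial time at every fixed accuracy. The proof bounds high-order weighted moments by quadratic forms built from Jacobians of denoising regressions. Under the randomized exponential time hypothesis, the result fails for sub-exponential tails.

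Our exponent of $d$ is exponential in $\operatorname{poly}(1/\varepsilon)$, so the algorithm is not practical and does not match polynomial regression quantitatively. Whether time $d^{\operatorname{poly}(1/\varepsilon)}$ is achievable for all sub-Gaussian marginals remains open.

## Outline of Appendices

Appendix A treats the preliminary lemmas, and Appendix B treats the regressions and tests. Appendix C analyzes Algorithm 1. Appendix D derives the learning guarantee, and Appendix E proves the lower bound.

## A Derivations in Section 2

**Proof of Lemma 2.1.** Fix a value $\tilde x$ of $\widetilde X$, and let $u$ be a unit vector in the direction of $\mathbb E[cX\mid\tilde x]$. Jensen's inequality and the Donsker–Varadhan formula give

$$
|\mathbb E[cX\mid\tilde x]|^2\le\mathbb E[(u^\top X)^2\mid\tilde x]\le\mathrm{KL}(P_{X\mid\tilde x}\,\|\,P_X)+\log\mathbb Ee^{(u^\top X)^2}.
$$

The last term is at most $\log2$. Averaging over $\tilde x$ proves the lemma. ∎

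**Proof of Lemma 2.2.** Nonnegativity follows from $\log\operatorname{tr}e^H\ge\lambda_{\max}(H)$, and the value at zero is immediate. Since $e^{\alpha A}\preceq(1+\alpha^2)I+\alpha A$, the Golden–Thompson inequality gives

$$
\operatorname{tr}e^{H+\alpha A}\le\operatorname{tr}(e^He^{\alpha A})\le\{1+\alpha\operatorname{tr}(A\rho_H)+\alpha^2\}\operatorname{tr}e^H .
$$

Take logarithms and use $\log(1+x)\le x$. ∎

## B Derivations in Section 4

**Proof of Proposition 4.1.** Condition on all variables except $Z_{s,l}$. The conditional covariance of $U_s$ is then $\sigma^2J_{s,l}D_sJ_{s,l}^\top$. Taking traces and expectations gives the first bound.

The normal equation of (4.2) is

$$
\mathbb E[(cX-U_s)\varphi_s^\top]=\varrho\,\Theta_s .
$$

Let $\widetilde X_s=(\widetilde X_{s,l})_l$ and $U_s^\circ=\mathbb E[cX\mid\widetilde X_s]$. Taking the inner product with $\Theta_s$ gives $\mathbb E|U_s|^2+\varrho\|\Theta_s\|_F^2=\mathbb E\langle U_s^\circ,U_s\rangle$. By Cauchy–Schwarz,

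$$
\mathbb E|U_s|^2+\varrho\|\Theta_s\|_F^2\le\mathbb E|U_s^\circ|^2\le d. \tag{B.1}
$$

Hence $\varrho\|\Theta_s\|_F\le\sqrt{\varrho d}=1/(d\sigma)$, which is the second bound.

For the last bound, work in an eigenbasis of $\Sigma$. Each coordinate of $X$ has second moment at most one. A coordinate at scale $t\le s$ is observed $j-1$ times, with independent Gaussian noises of variance $\sigma^24^{t-s}$. The Gaussian channel bound and $\log(1+x)\le\sqrt x$ give

$$
I(X;\widetilde X_s)\le\frac p2\sum_{t\le s}n_t\log\Big(1+\frac{4^{s-t}}{\sigma^2}\Big)\le\frac{p\,4^sm_s}{2\sigma}.
$$

Every scale satisfies $4^{-s}<4\delta$. By (B.1), Lemma 2.1 and (4.1),

$$
\sum_s4^{-s}\,\mathbb E|U_s|^2\le\frac{4p}\sigma+\sum_s4^{-s}\le\frac{4p}\sigma+6\delta\lesssim\frac1\sigma. \qquad∎
$$

**Proof of Proposition 4.2.** If $j=1$, put $a=\mathbb E[cX]$, so that $|a|\le1$. Then (4.3) gives $|a^\top\omega|^2\le2\delta+\eta^6$, which suffices. Assume from now on that $j\ge2$.

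*Step 1. The size of $M$.* We claim that

$$
\operatorname{tr}(M\Sigma)\lesssim1/\sigma. \tag{B.2}
$$

The matrix $I-Q_s$ is supported on scales $t\ge s$, so $(I-Q_s)\Sigma(I-Q_s)\preceq4^{-s}I$. By Proposition 4.1, the first sum in $M$ contributes $\lesssim1/\sigma$.

For the second sum, work in an eigenbasis of $\Lambda$ with eigenvalues $\lambda_a$. Each $A\in\mathcal A$ is the symmetric part of a matrix $B$, equal to $B_{s,l}$ or to $\sum_{s\in G}B_{s,j-1}$. The nonzero rows of $B_{s,l}$ lie in scales $t\ge s$, and its nonzero columns lie in scales $t\le s$. Thus $B_{ab}\ne0$ implies $\lambda_a\le\lambda_b$, and

$$
\operatorname{tr}(A^2\Sigma)\le\sum_{a,b}A_{ab}^2\frac{\lambda_a+\lambda_b}2\le\sum_{a,b}B_{ab}^2\frac{\lambda_a+\lambda_b}2\le\|B\Lambda^{1/2}\|_F^2 .
$$

The matrices $D_s$, $Q_{s,l}$ and $\Lambda$ commute, and $D_s\Lambda^{1/2}=2^{-s}D_s^{1/2}$. Hence

$$
\mathbb E\|B_{s,l}\Lambda^{1/2}\|_F^2\le\sigma^44^{-s}\,\mathbb E\|J_{s,l}D_s^{1/2}\|_F^2\le\sigma^24^{-s}\,\mathbb E|U_s|^2 .
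$$

The matrices $B_{s,j-1}$ have disjoint column supports, so these squared norms add within a group. Summing over $s$ and $l$ gives $\sum_{A\in\mathcal A}\mathbb E\operatorname{tr}(A^2\Sigma)\lesssim\sigma$. This proves (B.2).

*Step 2. Regularizing $\omega$.* Put $z=R\omega$, so that $|z|\le2$. We have $(I-R)^2\preceq\eta M$ and $RMR\preceq M$. Apply (4.3) to the first two tests and use (B.2). This gives

$$
|\omega-z|^2\lesssim\eta,\qquad z^*Mz\le2\operatorname{tr}(M\Sigma)+\eta^5\lesssim1/\sigma. \tag{B.3}
$$

The test $D_G/2$ gives $\omega^*D_G\omega\le4\eta+2\eta^6$. Since $\|D_G\|\le4/3$, (B.3) implies

$$
|D_G^{1/2}z|\lesssim\sqrt\eta\qquad\text{for every group }G. \tag{B.4}
$$

Write $u_s=z^\top(I-Q_s)U_s$. The definition of $M$, the bound (B.3) and the remaining tests give, for all $A\in\mathcal A$,

$$
\sum_s\mathbb E|u_s|^2\lesssim\frac1\sigma,\qquad\mathbb E[z^*A^2z]\lesssim\sigma,\qquad\big\|z^\top[A]_{\eta^{-4}}z\big\|_2\le\eta^2. \tag{B.5}
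$$

By (2.1) and (B.3), it suffices to show that $|\mathbb E[c(z^\top X)^j]|\lesssim\sigma^{-1/2}$.

*Step 3. Decomposition over scales.* For $S\in\mathbb C$, we have $S^j=j(j-1)\int_0^S(S-a)a^{j-2}\,\mathrm da$ along any path. Take $S=z^\top X$ and the polygonal path from $0$ through the points $z^\top\Pi_{\le s}X$. This yields

$$
\mathbb E[c(z^\top X)^j]=j(j-1)\sum_s\mathbb E\big[c\,z^\top(I-Q_s)X\;\Phi_s^\circ\big],\qquad\Phi_s^\circ=\prod_{l=1}^{j-1}z^\top Q_{s,l}X .
$$

Let $\Phi_s=\prod_{l=1}^{j-1}z^\top Q_{s,l}\widetilde X_{s,l}$. Since $\mathbb E[\Phi_s\mid X,c,\tau]=\Phi_s^\circ$, we may replace $\Phi_s^\circ$ by $\Phi_s$.

Given $\tau$, the variable $\Phi_s$ is a linear function of $\varphi_s$. By the second bound of Proposition 4.1, replacing $cX$ by $U_s$ changes each summand by at most $2^p/(d\sigma)$. There are at most $d$ scales, so

$$
|\mathbb E[c(z^\top X)^j]|\lesssim\Big|\sum_s\mathbb E[u_s\Phi_s]\Big|+\frac1\sigma. \tag{B.6}
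$$

Removing the noises one at a time gives

$$
\Phi_s=\Phi_s^\circ+\sum_{l=1}^{j-1}(z^\top Q_{s,l}Z_{s,l})\,\Psi_{s,l},\qquad
\Psi_{s,l}=\prod_{m<l}z^\top Q_{s,m}X\prod_{m>l}z^\top Q_{s,m}\widetilde X_{s,m}. \tag{B.7}
$$

By (2.1), Gaussian moment bounds and Hölder's inequality, $\|\Psi_{s,l}\|_4\lesssim\sigma^p$.

*Step 4. The noiseless terms.* The last factor of $\Phi_s^\circ$ is $z^\top\Pi_sX$. Therefore $\|\Phi_s^\circ\|_2\lesssim|\Pi_sz|$, with no dependence on $\sigma$. Since $\sum_s|\Pi_sz|^2\le4$, Cauchy–Schwarz and (B.5) give

$$
\Big|\sum_s\mathbb E[u_s\Phi_s^\circ]\Big|\lesssim\sigma^{-1/2}. \tag{B.8}
$$

*Step 5. Merging the scales of a group.* Let $G$ be a group with smallest scale $s_0$, and put $\Psi_G=(z^\top\Pi_{<s_0}X)^{j-2}$. For $s\in G$, define

$$
E_s=\Phi_s-\Phi_s^\circ-(z^\top\Pi_sZ_{s,j-1})\Psi_G .
$$

By (B.7), $E_s$ is a sum of terms of two kinds.

(a) A term with $l\le j-2$ contains both the factor $z^\top Q_sZ_{s,l}$ and the factor $z^\top\Pi_s\widetilde X_{s,j-1}$. Their $L^q$ norms are at most $C\sqrt q\,\sigma|D_G^{1/2}z|$ and $C\sqrt q\,\sigma|\Pi_sz|$, respectively.

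(b) The remaining term is $(z^\top\Pi_sZ_{s,j-1})\{(z^\top Q_sX)^{j-2}-\Psi_G\}$. It vanishes if $j=2$. Otherwise the expression in braces contains the factor $z^\top(Q_s-\Pi_{<s_0})X$. Since $G$ consists of consecutive scales and $\sum_{t\in G}\Pi_t\preceq D_G$, we have $|(Q_s-\Pi_{<s_0})z|\le|D_G^{1/2}z|$.

Hölder's inequality and (B.4) now give $\|E_s\|_2\lesssim\sigma^p\sqrt\eta\,|\Pi_sz|=|\Pi_sz|/\sigma$. As in Step 4,

$$
\Big|\sum_G\sum_{s\in G}\mathbb E[u_sE_s]\Big|\lesssim\frac1\sigma. \tag{B.9}
$$

*Step 6. The Jacobian terms.* Let $\Psi$ be $\Psi_{s,l}$ or $\Psi_G$. Neither $\Psi$ nor $J_{s,l}$ involves $Z_{s,l}$, and $U_s=J_{s,l}(\Pi_{\le s}X+Z_{s,l})$. Integrating out $Z_{s,l}$ therefore gives

$$
\mathbb E[u_s(z^\top Q_{s,l}Z_{s,l})\Psi]=\mathbb E[(z^\top B_{s,l}z)\Psi]=\mathbb E[(z^\top A_{s,l}z)\Psi].
$$

Thus the part of $\sum_s\mathbb E[u_s\Phi_s]$ not covered by Steps 4 and 5 equals

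$$
\sum_{s\text{ heavy}}\sum_l\mathbb E[(z^\top A_{s,l}z)\Psi_{s,l}]+\sum_G\mathbb E[(z^\top A_Gz)\Psi_G]. \tag{B.10}
$$

Each summand has the form $\mathbb E[(z^\top Az)\Psi]$ with $A\in\mathcal A$ and $\|\Psi\|_4\lesssim\sigma^p$. Diagonalizing $A$ in a real orthonormal basis shows that

$$
\big|z^\top(A-[A]_{\eta^{-4}})z\big|\le\eta^2\,z^*(A^2)^{3/4}z\le\eta^2|z|^{1/2}(z^*A^2z)^{3/4}.
$$

By Hölder's inequality and (B.5),

$$
|\mathbb E[(z^\top Az)\Psi]|\le\eta^2\|\Psi\|_2+2\eta^2\big(\mathbb E[z^*A^2z]\big)^{3/4}\|\Psi\|_4\lesssim\eta^2\sigma^{p+1}.
$$

There are $\lesssim1/\eta$ summands, so (B.10) has modulus $\lesssim\eta\sigma^{p+1}\le1/\sigma$. Together with (B.6), (B.8) and (B.9), this proves the proposition. ∎

## C Derivations in Section 5.1

**Proof of Lemma 5.1.** Put $r=\Pi_{V^\perp}w$ and $\omega=r+\mathrm ig$.

*Step 1. The vector $\omega$ usually satisfies (4.3).* Let $T$ be a test, drawn independently of $g$. Put $\Delta=r^\top Tr-\operatorname{tr}(T\Sigma)$ and $\chi=g^\top Tg-\operatorname{tr}(T\Sigma)$. Then

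$$
\omega^\top T\omega=\Delta-\chi+2\mathrm i\,r^\top Tg,\qquad\omega^*T\omega-2\operatorname{tr}(T\Sigma)=\Delta+\chi .
$$

Since $T$ vanishes on $V$, condition (5.1) says that $\mathbb E\Delta^2\le\delta$. Given $T$, the variable $\chi$ is centered with variance $2\operatorname{tr}(T\Sigma T\Sigma)\le2\delta$, and $r^\top Tg$ has variance at most $\delta$. So the left side of (4.3) has mean at most $10\delta$ over $g$.

By Markov's inequality and a union bound, (4.3) holds for all tests outside a set of values of $g$ of probability $\lesssim\delta\eta^{-13}=\eta^{11}$. When it holds, the test $\Pi_{V^\perp}$ gives $|\omega|\le2$. Apply Proposition 4.2 on this event, and Cauchy–Schwarz with (2.1) on its complement. With the expectation now including $g$, we obtain

$$
|\mathbb E[c_j(\omega^\top X)^j]|\lesssim\sigma^{-1/2},\qquad1\le j\le p .
$$

*Step 2. Removing the clipping.* We have $\|a_j\|_4\lesssim1$ and $|a_j-\sigma^{1/4}c_j|\le\sigma^{-1/4}a_j^2$. Hence $|\mathbb E[a_j(\omega^\top X)^j]|\lesssim\sigma^{-1/4}$. By (3.2),

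$$
|F(v+r)-\mathbb EF(v+g)|\lesssim\sigma^{-1/4}.
$$

*Step 3. Normalization.* By (2.1), $|F(w)-F(v+r)|\lesssim\delta$. The distance from $v+g$ to its normalization is at most

$$
\big||v+g|^2-1\big|\le\big||v|^2-|\Pi_Vw|^2\big|+\big||g|^2-\operatorname{tr}\Sigma\big|+\big|\operatorname{tr}\Sigma-|r|^2\big| .
$$

The right side has $L^2$ norm at most $C\sqrt\delta$, where the last term is bounded by (5.1) with $T=\Pi_{V^\perp}$. By (2.1) and Cauchy–Schwarz, normalizing changes $\mathbb EF(v+g)$ by $\lesssim\sqrt\delta$. ∎

**Proof of Lemma 5.2.** Call a quantity *moderate* if it is at most $(d/\delta)^{O(p)}$. We have

$$
\Theta_s=\mathbb E[cX\varphi_s^\top]\,\big(\mathbb E[\varphi_s\varphi_s^\top]+\varrho I\big)^{-1}.
$$

The entries of these two expectations, and of $\mathbb E[cX]$, are means of variables that we can sample and that have moderate second moments. Replace them by empirical means over $N$ samples to obtain $\widehat\Theta_s$.

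Similarly, $M$ is the mean of a positive semidefinite random matrix. Its entries are quadratic in $(\Theta_s)_s$, with coefficients that are polynomials in $X$, $\tau$ and the noises and have moderate second moments. Substitute $\widehat\Theta_s$ and average over $N$ further samples to obtain $\widehat M\succeq0$. Finally, form the test from these estimates, using the same fresh draw of $X$, $\tau$ and the noises as for $T$, and clip the result at level one.

On positive semidefinite matrices, the maps $S\mapsto(S+\varrho I)^{-1}$ and $S\mapsto(I+\eta S)^{-1}$ have moderate Lipschitz constants in Frobenius norm, by the resolvent identity. Clipping is a Frobenius projection onto a convex set, so it is $1$-Lipschitz. All other operations are sums and products.

By Chebyshev's inequality, the following holds with probability at least $1-\delta/16$: the fresh draw has moderate norm, and every empirical mean has error at most a moderate multiple of $N^{-1/2}$. On this event, $\|\widehat T-T\|_F$ is also at most a moderate multiple of $N^{-1/2}$. A moderate $N$ therefore suffices. ∎

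**Proof of Theorem 5.3.** Fix a maximizer $w$. Call a candidate *good* if its value is at least $F(w)-\varepsilon/2$. Call a round *favorable* if it stores a good candidate or decreases $\mathcal P_w$ by at least $\delta/16$.

*Step 1. One round.* Condition on the past. The $\delta$-ball around $\Pi_Vw$ contains a ball of radius $\delta/2$ inside the unit ball of $V$. Hence $|v-\Pi_Vw|\le\delta$ with probability at least $(\delta/2)^{1/\delta}$. Fix such a $v$.

Suppose that (5.1) holds. By Lemma 5.1 and the choice of $\sigma$, the expected suboptimality of the candidate is at most $\varepsilon/4$. The suboptimality is nonnegative, so the candidate is good with probability at least $1/2$.

Otherwise, for some test $T$, the variable $\Delta=w^\top Tw-\operatorname{tr}(T\rho_H)$ satisfies $\mathbb E\Delta^2>\delta$. Since $|\Delta|\le2$, we have $|\Delta|\ge\sqrt{\delta/2}$ with probability at least $\delta/8$. Replacing $T$ by $\widehat T$ changes $\Delta$ by at most $\|ww^\top-\rho_H\|_F\,\|\widehat T-T\|_F\le\sqrt2\,\|\widehat T-T\|_F$. We take $N$ in the proof of Lemma 5.2 large enough that this is at most $\sqrt\delta/5$ with probability at least $1-\delta/16$. Then

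$$
|w^\top\widehat Tw-\operatorname{tr}(\widehat T\rho_H)|\ge\sqrt\delta/2
$$

with probability at least $\delta/16$. If this test and the correct sign are chosen, Lemma 2.2 with $\alpha=\sqrt\delta/4$ shows that $\mathcal P_w$ decreases by at least $\delta/16$.

In both cases, the round is favorable with conditional probability at least $\exp(-C/\delta^2)$.

*Step 2. Repetition and selection.* All rounds of a repetition are favorable with probability at least $d^{-C/\delta^3}$. They cannot all decrease the potential by $\delta/16$, because it starts at $\log d$ and is nonnegative. Such a repetition therefore stores a good candidate. With a large enough constant in the number of repetitions, a good candidate is stored with probability at least $0.98$.

Let $N_c$ be the number of candidates. For a unit vector $u$, the variable $\sum_jb_j(u^\top X)^j$ has variance $\lesssim1$. By Chebyshev's inequality, $p^{Cp}N_c/\varepsilon^2$ fresh samples estimate all candidate values to within $\varepsilon/4$ with probability at least $0.98$. The returned vector is then $\varepsilon$-optimal.

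Finally, $1/\delta=\sigma^{48(p+1)}=(p/\varepsilon)^{O(p^2)}$, which gives the stated complexity. ∎

## D Derivations in Section 5.2

**Proof of Theorem 5.4.** Rescale so that $K=1$ and $\gamma\le1$. It suffices to prove the bound with $C\varepsilon$ in place of $\varepsilon$. Fix $h\in\mathcal H_f$ that attains the infimum to within $\varepsilon$. Let $\theta$ be its vector of thresholds, and let $W_h\in\mathbb R^{k\times d}$ have its normals as rows, so that $\|W_h\|_F=\sqrt k$. Below, $\operatorname{poly}$ denotes a polynomial in $k$, $1/\gamma$ and $1/\varepsilon$.

*Step 1. Smoothing the thresholds.* Let $\zeta\in\mathbb R^k$ have independent coordinates with density proportional to $t^{-4}\sin^4(t/4)$. This density has a finite first moment, and its Fourier transform is supported in $[-1,1]$. With $\kappa=Ck/(\varepsilon\gamma)$, we have $\Pr(\max_a|\zeta_a|>\kappa\gamma)\le\varepsilon$. Define

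$$
\psi(t)=\mathbb Ef\big(\operatorname{sign}(t-\theta+\zeta/\kappa)\big),\qquad\Gamma(W)=\mathbb E[Y\psi(WX)].
$$

Then

$$
\Gamma(W_h)\ge1-2\operatorname{err}(h)-2\beta_\gamma(h)-2\varepsilon. \tag{D.1}
$$

Conversely, $\Gamma(W)$ is an average of the correlations of members of $\mathcal H_f$ that differ only in their thresholds. Thus, for every $W$, some choice of thresholds for the rows of $W$ has error at most $\{1-\Gamma(W)\}/2$. A zero row corresponds to an infinite threshold.

*Step 2. Polynomial approximation.* The function $\psi$ is bounded by one, and its spectrum lies in $[-\kappa,\kappa]^k$. Bernstein's inequality gives $|\partial^\alpha\psi|\le\kappa^{|\alpha|}$. Let $P$ be its Taylor polynomial at zero of degree $p-1$, where $p=\lceil C\kappa^2k^2\rceil$.

If $\|W\|_F=\sqrt k$, the norms of the rows of $W$ sum to at most $k$. By (2.1), for a large enough constant in $p$,

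$$
\mathbb E|\psi(WX)-P(WX)|\le\frac{\kappa^p}{p!}\,\mathbb E\Big(\sum_a|(WX)_a|\Big)^p\le\Big(\frac{C\kappa k}{\sqrt p}\Big)^p\le2^{-p}\le\varepsilon .
$$

The polynomial $P$ has at most $p^k$ coefficients, each at most $\kappa^p$ in modulus. Each monomial has $L^1$ norm at most $(C\sqrt{pk})^p$ when evaluated at $WX$. Rounding the coefficients toward zero on a grid of mesh $\exp(-\operatorname{poly})$ therefore adds an error of at most $\varepsilon$.

There are $\exp(\exp(\operatorname{poly}))$ grid polynomials, and the algorithm tries all of them. From now on, $P$ denotes the correct one.

*Step 3. Reduction to (3.1).* Let $N$ be the number of nonconstant monomials of degree less than $p$. Choose one uniformly, say $t_{a_1}\cdots t_{a_j}$, and let $\pi$ be its coefficient in $P$. Draw independent uniform signs $\xi_1,\dots,\xi_j$. With $e_1,\dots,e_k$ the standard basis of $\mathbb R^k$ and $S=N(\kappa p\sqrt k)^p$, set

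$$
X'=\frac1p\Big(\sum_{l=1}^j\xi_le_{a_l}\Big)\otimes X,\qquad b_j=\frac{N\pi(p\sqrt k)^j}{j!\,S}\,Y\prod_{l=1}^j\xi_l,\qquad b_m=0\quad(m\ne j).
$$

Then $X'$ is $1$-sub-Gaussian and $|b_j|\le1$. We use the polarization identity

$$
\mathbb E\Big[\prod_l\xi_l\Big(\sum_l\xi_lt_{a_l}\Big)^j\Big]=j!\prod_lt_{a_l}.
$$

For $w=\operatorname{vec}(W)/\sqrt k$, it shows that the objective (3.1) built from $X'$ is

$$
F(w)=S^{-1}\,\mathbb E[Y\{P(WX)-P(0)\}].
$$

Apply Theorem 5.3 with accuracy $\varepsilon/S$. Since $S=\exp(\operatorname{poly})$, this takes time $d^{\exp(\operatorname{poly})}$. With probability at least $0.95$, it returns $\widehat W$ with $\|\widehat W\|_F=\sqrt k$ and $\Gamma(\widehat W)\ge\Gamma(W_h)-5\varepsilon$.

*Step 4. Choosing thresholds.* The class $\mathcal H_f$ has VC dimension $O(kd\log(2k))$. On a fresh sample whose size $n$ is polynomial in $d$, $k$ and $1/\varepsilon$, all empirical errors are therefore accurate to $\varepsilon$ with probability at least $0.95$.

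For each matrix produced in Step 3, enumerate the at most $(n+1)^k$ empirically distinct threshold vectors. Return the hypothesis with the smallest empirical error. By Steps 1 and 3, its error is at most $\operatorname{err}(h)+\beta_\gamma(h)+C\varepsilon$.

Under Assumption 2, $\beta_\gamma(h)\le2kL\gamma$ in the original scale. Taking $\gamma=\min\{K,\varepsilon/(2kL)\}$ and halving $\varepsilon$ proves the second statement. ∎

## E Derivations in Section 5.3

We use the following consequence of the two-prover protocol for 3-SAT of Harrow and Montanaro (2013). There is an absolute constant $c_0\in(0,1)$ with this property. From a formula of size $n$, one can compute, in time $\exp(\sqrt n\operatorname{polylog}n)$, a Hermitian matrix $0\preceq E\preceq I$ on $\mathbb C^m\otimes\mathbb C^m$, where $m\le\exp(\sqrt n\operatorname{polylog}n)$. The value

$$
h_{\mathrm{Sep}}(E)=\max_{|u|=|v|=1}|E^{1/2}(u\otimes v)|^2
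$$

equals $1$ if the formula is satisfiable, and is at most $1-c_0$ otherwise.

**Proof of Theorem 5.6.**

*Step 1. The distribution.* Identify complex spaces with real spaces of twice the dimension. Then $B(u,v)=E^{1/2}(u\otimes v)$ is a real bilinear map. For each $z$, we can write $z^\top B(u,v)=u^\top C_zv$ with $\|C_z\|_F\le\sqrt2\,|z|$.

Let $g$, $g'$ and $G$ be independent real standard Gaussian vectors, and let $Y$ be an independent uniform sign. For a small constant $\alpha\le1/2$, set

$$
\xi=(g,\,g',\,B(g,g')),\qquad X=G+\alpha Y\xi,\qquad d=4m+2m^2 .
$$

For a unit vector $w=(u,v,z)$, we have

$$
w^\top\xi=u^\top g+v^\top g'+g^\top C_zg' .
$$

This is a centered Gaussian polynomial of degree two with variance at most $2$. Hypercontractivity gives $\|w^\top\xi\|_q\le Cq$. Hence $X$ is centered and has properties (i)–(iii).

*Step 2. The optimal correlation.* Let $s(t)=\mathbb E\operatorname{sign}(t+G_1)$, a function with bounded derivatives of every order. Expand it around $-\theta$ to fourth order. The even terms vanish after multiplication by $Y$, and the linear term vanishes because $\xi$ is centered. Uniformly in $w$ and $\theta$,

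$$
\mathbb E[Y\operatorname{sign}(w^\top X-\theta)]=\mathbb E[Ys(\alpha Yw^\top\xi-\theta)]=\frac{\alpha^3}6s'''(-\theta)\,\mathbb E(w^\top\xi)^3+O(\alpha^5).
$$

By parity in $g$ and in $g'$, only the product of the three distinct summands contributes to the third moment. So $\mathbb E(w^\top\xi)^3=6\,z^\top B(u,v)$.

On the sphere $|u|^2+|v|^2+|z|^2=1$, the maximum of $|z^\top B(u,v)|$ is $3^{-3/2}h_{\mathrm{Sep}}(E)^{1/2}$, and both signs are attained. Constant classifiers have zero correlation. Therefore

$$
1-2\,\mathrm{opt}=3^{-3/2}\sup_t|s'''(t)|\;\alpha^3\,h_{\mathrm{Sep}}(E)^{1/2}+O(\alpha^5).
$$

For a sufficiently small absolute constant $\alpha$, the ranges of $\mathrm{opt}$ in the satisfiable and unsatisfiable cases are separated by an absolute constant, which we call $4\varepsilon_0$.

*Step 3. The reduction.* Examples $(X,Y)$ can be generated in time polynomial in $d$ and in the number of bits requested. Run the proper learner, and estimate the error of its output to within $\varepsilon_0$ on fresh examples. The output is a halfspace, so its error is at least $\mathrm{opt}$. With probability at least $0.9$, its error is also at most $\mathrm{opt}+\varepsilon_0$. The estimate therefore decides satisfiability with bounded error.

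Since $\log d\le\sqrt n\operatorname{polylog}n$, a learner running in time $\exp(\log^{2-\nu}d)$ would decide 3-SAT in time $\exp(n^{1-\nu/2}\operatorname{polylog}n)$. This contradicts the hypothesis. ∎
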